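\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Cov}{\mathcal{N}(\mathcal{F},\epsilon,\Vert\cdot\Vert_\infty)}

\title{Covering Deep Neural Networks through Rounding and Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Shen's covering number bound for deep neural networks, in which permutation equivalence divides the usual estimate by the factorials of the hidden widths. The proof rounds all parameters to one grid, sorts the rows of each layer, and counts. It keeps the original constant and allows any depth, any widths, bias vectors and locally Lipschitz activations. The bound as originally printed is false for badly normalized activations and at coarse radii. We show this by example, prove it under explicit conditions that exclude these two failures, and obtain from the same argument a version valid for every activation in the class and every radius.
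\end{abstract}

\section{Introduction}

Covering numbers are a standard route from the size of a neural network to its generalization error. The usual estimates treat different parameter vectors as different functions, although relabeling the neurons of a hidden layer has no effect on the output.

\citet[Theorem 2]{shen} turned this redundancy into a bound. Let $\cF$ be the class of networks with input dimension $d_0$, hidden widths $d_1,\dots,d_L$, and $\cS$ parameters bounded by $B\ge1$. Let the inputs be bounded by $B_x$, and let the $l$th activation be $\rho_l$-Lipschitz on the range of its layer. The bound reads
\begin{equation}\label{target}
\Cov\le\frac{(K/\epsilon)^{\cS}}{d_1!\cdots d_L!},\qquad
K:=4(L+1)(B_x+1)(2B)^{L+2}\prod_{j=1}^L\rho_j\prod_{j=0}^Ld_j .
\end{equation}

In this work, we derive \eqref{target} from one error estimate and one binomial coefficient. The inequality was stated for all locally Lipschitz activations and all $\epsilon>0$. In that literal generality it has counterexamples, so we also supply the missing conditions.

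\subsection{Related work}

Permutation equivalence goes back to \citet{hecht} and \citet{chen}. The use of sorted representatives to gain the factorials in \eqref{target} is due to \citet{shen}, who sorts the biases, computes the volume of the sorted region, and composes covers layer by layer. Recently, \citet{deng} combined permutation with scaling and lowered the exponent to $\cS-\sum_{l=1}^Ld_l$ for ReLU and Leaky ReLU networks. They also obtained a factorial bound with exponent $\cS$ for continuous piecewise-linear activations. These results do not include activations such as Tanh and Sigmoid.

Covering a network class by rounding its parameters is classical; see \citet{anthony}, \citet[Lemma 5]{schmidt} and \citet[Section 2.1]{ou}. Counting discretized neurons without regard to order is also a known idea. \citet{klusowski} count multisets of neurons in shallow networks, and \citet{basu} discard the neuron labels to compress deep networks with discrete weights. Our proof combines these two ideas. Table~\ref{tab} lists the closest covering results.

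\subsection{Our contributions}

\begin{itemize}
\item[1.] We prove \eqref{target}, with the same constant $K$, by an argument of under a page. It needs no covers of hidden layers, no packing numbers and no volumes.
\item[2.] We show that \eqref{target} requires a condition on the activations and a condition on the radius. Our conditions admit the standard activations, and every nontrivial radius unless some layer is exponentially wider than its predecessor.
\item[3.] We give a form of the bound that needs neither condition.
\end{itemize}

Section~\ref{sec:eq} fixes notation. Section~\ref{sec:cover} presents the counterexamples and the theorems, and compares the proofs. Section~\ref{sec:imp} measures the effect of the factorials, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\begin{table}[ht]
\centering\small
\caption{Uniform covering bounds for networks with bounded parameters.}\label{tab}
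\vskip 0.1in
\begin{tabular}{llcl}
\toprule
Paper & Activations & Factorials & Approach\\
\midrule
\citet{ou} & ReLU & no & rounding\\
\citet{shen} & locally Lipschitz & yes & layerwise covers, packing, volume\\
\citet{deng} & piecewise linear & yes & quotient by parameter symmetries\\
This paper & locally Lipschitz & yes & rounding, sorting rows\\
\bottomrule
\end{tabular}
\end{table}

\section{Functionally equivalent neural networks}\label{sec:eq}

Fix $L\ge1$, positive integers $d_0,\dots,d_L$, $d_{L+1}=1$, and a nonempty domain $\cX\subseteq[-B_x,B_x]^{d_0}$. This allows any domain within the Euclidean ball of radius $B_x$. A network computes
\[
h_0=x,\qquad z_l=W^{(l)}h_{l-1}+b^{(l)}\in\mathbb{R}^{d_l},\qquad h_l=\sigma_l(z_l),\qquad f(x;\theta)=z_{L+1},
\]
where the locally Lipschitz functions $\sigma_1,\dots,\sigma_L:\mathbb{R}\to\mathbb{R}$ act entrywise. We call the $d_l\times(d_{l-1}+1)$ matrix $(W^{(l)},b^{(l)})$ the $l$th \emph{layer} of $\theta$. There are $\cS=\sum_{l=1}^{L+1}d_l(d_{l-1}+1)$ parameters. For $B\ge1$ we put
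\[
\Theta=[-B,B]^{\cS},\qquad \cF=\{f(\cdot;\theta):\theta\in\Theta\}.
\]

The \emph{range} $I_l$ of layer $l$ is the set of values taken by the entries of $z_l$ for $x\in\cX$ and $\theta\in\Theta$. It is bounded, because the activations are continuous. It is an interval symmetric about $0$, because layer $l$ may be multiplied by any number in $[-1,1]$. Throughout, $\rho_l>0$ is a Lipschitz constant of $\sigma_l$ on $I_l$.

\begin{proposition}[Permutation equivalence]\label{perm}
Let $1\le l\le L$ and let $P$ be a $d_l\times d_l$ permutation matrix. Replacing $(W^{(l)},b^{(l)},W^{(l+1)})$ by $(PW^{(l)},Pb^{(l)},W^{(l+1)}P^\top)$ leaves $f(\cdot;\theta)$ unchanged.
\end{proposition}

\section{Covering numbers}\label{sec:cover}

\begin{definition}[Covering number]
$\Cov$ is the smallest size of a set $\mathcal{G}\subseteq\cF$ such that each $f\in\cF$ satisfies $\sup_{x\in\cX}|f(x)-g(x)|\le\epsilon$ for some $g\in\mathcal{G}$.
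\end{definition}

\subsection{Shallow feed-forward neural networks}

One hidden layer is enough to see what must be excluded from \eqref{target}. In both examples below, $L=d_0=B=B_x=1$ and $\cX=[-1,1]$, so that $K=128\rho_1d_1$ and $\cS=3d_1+1$. If $\cF$ contains all constants in $[-a,a]$, then evaluation at one point gives $\Cov\ge a/\epsilon$.

\begin{example}[The activation must be normalized]\label{ex:act}
Let $d_1=1$ and $\sigma_1(u)=c+\rho_1u$ with $c\ge0$. Setting the first layer to zero produces all constants in $[-1-c,1+c]$. At $\epsilon=\rho_1$, inequality \eqref{target} would therefore give $(1+c)/\rho_1\le128^4$. This is false when either $1/\rho_1$ or $\sigma_1(0)/\rho_1$ is large.
\end{example}

\begin{example}[The radius must be restricted]\label{ex:rad}
The right side of \eqref{target} tends to $0$ as $\epsilon\to\infty$, and taking its maximum with $1$ does not repair the statement. Let $\sigma_1$ be the ReLU and $d_1=d$. Hidden weights $0$ and hidden biases $1$ produce all constants in $[-d,d]$. Choose $\epsilon$ so that $K/\epsilon=(d!)^{1/(3d+1)}$. The right side of \eqref{target} then equals $1$, whereas
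\[
\Cov\ge d/\epsilon=(d!)^{1/(3d+1)}/128\sim(d/e)^{1/3}/128\longrightarrow\infty .
\]
\end{example}

For completeness, we record the corrected form of \citet[Theorem 1]{shen}, again with the original constant. It is not used for deep networks.

\begin{theorem}[Shallow networks]\label{shallow}
Let $L=1$, let $\Vert x\Vert_2\le B_x$ on $\cX$, and put $r=B\sqrt{d_0}(B_x+1)$. Suppose that $|\sigma_1|\le r$ on $I_1$. If $t:=16B^2(B_x+1)\sqrt{d_0}\,d_1/\epsilon$ satisfies $\min\{1,\rho_1\}\,t\ge2d_1^{1/(d_0+2)}$, then
\[
\Cov\le t^{\cS}\rho_1^{\,d_1(d_0+1)}/d_1! .
\]
\end{theorem}

\subsection{Deep feed-forward neural networks}

The admissible radii depend on how quickly the widths grow, as measured by
\[
w:=\max_{1\le l\le L}d_l^{\,1/(d_{l-1}+1)}\ \ge1 .
\]

\begin{theorem}[Deep networks]\label{deep}
Let $\sigma_1,\dots,\sigma_L$ be locally Lipschitz.
\begin{itemize}
\item[(a)] Let $A>0$ be any number large enough that
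\begin{equation}\label{range}
I_l\subseteq[-R_l,R_l],\qquad R_l:=A(2B)^l\prod_{j=1}^{l-1}\rho_jd_j,\qquad l=1,\dots,L+1 .
\end{equation}
Then for every $\epsilon>0$,
\[
\Cov\le\frac{\max\{8R_{L+1}/\epsilon,\ 2w\}^{\cS}}{d_1!\cdots d_L!}.
\]
\item[(b)] Suppose that
\begin{equation}\label{normal}
2\rho_l\ge\max\{1/d_l,\ |\sigma_l(0)|\},\qquad l=1,\dots,L .
\end{equation}
Then $A=(L+1)Bd_0(B_x+1)$ satisfies \eqref{range} and gives $8R_{L+1}=K$. Hence, for all $0<\epsilon\le K/(2w)$,
\[
\Cov\le\frac{\Big(4(L+1)(B_x+1)(2B)^{L+2}\big(\prod_{j=1}^L\rho_j\big)\big(\prod_{j=0}^Ld_j\big)\,\epsilon^{-1}\Big)^{\cS}}{d_1!\cdots d_L!}.
\]
\end{itemize}
\end{theorem}

\begin{remark}[Activations]
Part (a) places no further restriction on the activations, since a finite $A$ always exists. Condition \eqref{normal} controls exactly the two ratios in Example~\ref{ex:act}. It holds for ReLU, Leaky ReLU and Tanh. It holds for Sigmoid with its best constant $\rho_l=1/4$ when $d_l\ge2$, and for any locally Lipschitz activation once $\rho_l$ is taken large enough. Shen's statement includes \eqref{range} with $A=1$ for $l\le L$. If that clause is read as a hypothesis and extended to the output layer, then $8R_{L+1}\le K$, and part (a) gives \eqref{target} for $\epsilon\le K/(2w)$ without \eqref{normal}.
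\end{remark}

\begin{remark}[Radii]
Assume \eqref{normal}. For $\epsilon\ge R_{L+1}=K/8$, the zero function alone covers $\cF$. If $d_l\le4^{d_{l-1}+1}$ for all $l$, then $w\le4$ and part (b) handles all smaller radii. For these architectures,
\[
\Cov\le\max\Big\{1,\ \frac{(K/\epsilon)^{\cS}}{d_1!\cdots d_L!}\Big\}\qquad\text{for every }\epsilon>0 .
\]
Example~\ref{ex:rad} shows that this cannot hold for all widths. Even for arbitrary widths, only coarse radii are left out. Put $D=\max_{1\le l\le L}d_l$ and suppose that all $\rho_l\ge1/4$. Then $K\ge16D$ and $w\le\sqrt D$, so part (b) applies to every $\epsilon\le8\sqrt D$.
\end{remark}

\subsection{Comparing to existing proofs}

The proof in \citet{shen} starts from the shallow case and builds a cover of the vector-valued function class at each depth. It then solves coupled recursions for the norms and the errors, and balances $L+1$ radii. The parameter covers are sized by a packing lemma and a volume lemma. The latter (Lemma 2 there) asserts that a set of volume $V$ in $\mathbb{R}^n$ has covering number at most $V(2/\epsilon)^n$. This fails for thin sets, such as a segment in the plane, so that route also needs an estimate near the boundary of the sorted region.

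Two observations replace these steps. First, the rounding error of a layer, magnified by the number of grid points, is itself an admissible layer. Its effect is thus bounded by the range of that layer, and the error in $z_l$ stays below one fixed fraction of $R_l$ at all depths. A single grid suffices and there is no recursion to solve. Second, sorting \emph{after} rounding turns each layer into a multiset of rows. Multisets are counted exactly, ties included, so no boundary estimate arises.

We sort whole rows because it costs nothing more and gives a better range. Sorting only the biases would lead to the same proof with $\max_{1\le l\le L}d_l$ in place of $w$.

\section{Implications to generalization}\label{sec:imp}

Estimation bounds use the logarithm of the covering number, from which the factorials subtract $\sum_l\log d_l!$. Since $d_l!\le d_l^{d_l}\le w^{d_l(d_{l-1}+1)}$, this saving is at most $\cS\log w$. Permutation equivalence is therefore worth no more in \eqref{target} than replacing $K$ by $K/w$. When $d_0=\dots=d_L$, we have $w<2$. The saving per parameter can be large only if a wide layer follows a much narrower one, which is also the only case in which the radius needs a real restriction.

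\section{Conclusion}\label{sec:con}

Rounding and sorting give Shen's bound with its original constant, once the statement is corrected to avoid Examples~\ref{ex:act} and~\ref{ex:rad}. We do not claim that the threshold $K/(2w)$ or the constant in \eqref{normal} is optimal. The argument uses only permutations, so it does not recover the smaller ReLU exponent of \citet{deng}.

\appendix
\section*{Appendix}

\section{Proof of Theorems}

To \emph{round to the $m$-grid} means to cut $[-B,B]$ into $m$ equal intervals and move a number to the nearest of their midpoints. The number moves by at most $B/m$. The number of sorted lists of length $d$ from an ordered set of size $n$, repetitions allowed, is
\begin{equation}\label{count}
\binom{n+d-1}{d}\le\frac{(n+d)^d}{d!}.
\end{equation}

\subsection{Proof of Proposition \ref{perm}}

\begin{proof}
Since $\sigma_l$ acts entrywise, $h_l$ becomes $Ph_l$. Since $P^\top P=I$, the vector $z_{l+1}$ is unchanged.
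\end{proof}

\subsection{Proof of Theorem \ref{shallow}}

\begin{proof}
Round layer $i$ to the $m_i$-grid, where $m_1=\lfloor\rho_1t/2\rfloor\ge\rho_1t/4$ and $m_2=\lfloor t/2\rfloor\ge t/4$. Each entry of $z_1$ moves by at most $r/m_1$. As $r\ge1$, the output moves by at most
\[
B(1+d_1r)/m_2+Bd_1\rho_1r/m_1\le12Bd_1r/t\le\epsilon .
\]
Put $T=(\rho_1t)^{d_0+1}t$, so that $d_1\le T/2$ by hypothesis. A rounded neuron, together with its outgoing weight, has $m_1^{d_0+1}m_2\le T/2$ possible values. The order of the neurons is irrelevant, and the output bias has $m_2\le t$ values. By \eqref{count}, there are at most $tT^{d_1}/d_1!=t^{\cS}\rho_1^{\,d_1(d_0+1)}/d_1!$ rounded functions.
\end{proof}

\subsection{Proof of Theorem \ref{deep}}

\begin{proof}
Put $t=\max\{8R_{L+1}/\epsilon,2w\}\ge2$ and $m=\lfloor t/2\rfloor\ge t/4$. Note that $R_{l+1}=2B\rho_ld_lR_l$.

\medskip\noindent\textbf{Step 1 (Round).}
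Given $\theta\in\Theta$, round all its entries to the $m$-grid, and mark the quantities of the rounded network with a tilde. Both $\tilde\theta$ and $m(\theta-\tilde\theta)$ lie in $\Theta$. We claim that for every $x\in\cX$,
\[
\Vert z_l-\tilde z_l\Vert_\infty\le2R_l/m,\qquad l=1,\dots,L+1 .
\]
Indeed,
\[
z_l-\tilde z_l=\Big[(W^{(l)}-\tilde W^{(l)})h_{l-1}+b^{(l)}-\tilde b^{(l)}\Big]+\tilde W^{(l)}(h_{l-1}-\tilde h_{l-1}).
\]
Multiplied by $m$, the bracket is the vector $z_l$ of the network that takes layer $l$ from $m(\theta-\tilde\theta)$ and its other layers from $\theta$. By \eqref{range}, the bracket has norm at most $R_l/m$. The last term vanishes for $l=1$. For $l>1$, induction bounds its norm by $Bd_{l-1}\rho_{l-1}\cdot2R_{l-1}/m=R_l/m$. This proves the claim. Taking $l=L+1$ gives
\[
|f(x;\theta)-f(x;\tilde\theta)|\le8R_{L+1}/t\le\epsilon,
\]
so the grid networks form an $\epsilon$-cover of $\cF$.

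\medskip\noindent\textbf{Step 2 (Sort and count).}
Take a grid network. For $l=1,\dots,L$ in turn, use Proposition~\ref{perm} to sort the rows of layer $l$ lexicographically. This preserves the function and keeps all entries on the grid. It alters only layers $l$ and $l+1$, so earlier layers stay sorted. Layer $L+1$ has a single row and is already sorted.

A row of layer $l$ has $k=d_{l-1}+1$ entries and hence $m^k$ possible values. Both $m^k$ and $d_l$ are at most $(t/2)^k$, the latter because $w\le t/2$. By \eqref{count}, the sorted layer has at most
\[
\frac{(m^k+d_l)^{d_l}}{d_l!}\le\frac{t^{\,d_l(d_{l-1}+1)}}{d_l!}
\]
possible values. The product over $l=1,\dots,L+1$ is $t^{\cS}/(d_1!\cdots d_L!)$, which proves (a).

\medskip\noindent\textbf{Step 3 (The constant).}
Assume \eqref{normal} and take $A=(L+1)Bd_0(B_x+1)$. Substitution gives $8R_{L+1}=K$. Since $2B\rho_ld_l\ge1$, we have $R_l\ge R_1\ge4$ for all $l$. Now $\Vert z_1\Vert_\infty\le B(1+d_0B_x)\le R_1$, and $\Vert z_l\Vert_\infty\le R_l$ implies
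\[
\Vert z_{l+1}\Vert_\infty\le B\big(1+d_l|\sigma_l(0)|+d_l\rho_lR_l\big)\le B\rho_ld_l(4+R_l)\le R_{l+1}.
\]
Thus \eqref{range} holds, and (b) follows from (a).
\end{proof}

\end{document}
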